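# Hopf and Lax–Oleinik formulas without growth conditions for extended-valued convex Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $w_t+H(Dw)=0$, where $H$ is a closed proper convex function which may take the value $+\infty$. In finite dimensions we prove, with no further assumption, that every lower semicontinuous solution in the sense of Barron and Jensen is the lower semicontinuous hull of the Lax–Oleinik function of its initial trace. With Fréchet subgradients, the same holds in Asplund spaces when $H$ is continuous relative to its domain. Without this continuity, uniqueness may fail in Hilbert space. In every Banach space, the same continuity is necessary and sufficient for the hull of the Lax–Oleinik function to satisfy the equation, wherever it is finite, for all initial data. No growth condition is imposed on $H$ or on the solutions.

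*Mathematics Subject Classification.* 49L25, 35F21, 49J52.

*Key words and phrases.* Asplund spaces, Hamilton–Jacobi equations, Hopf formula, Lax–Oleinik formula, lower semicontinuous solutions, set convergence.

## 1. Introduction

Let $X$ be a real Banach space, let $H:X^*\to\mathbb R\cup\{+\infty\}$ and $g:X\to\mathbb R\cup\{+\infty\}$, and let $0<T\le\infty$. We study the Cauchy problem

$$\frac{\partial w}{\partial t}+H(Dw)=0\qquad\text{in } S_T:=X\times(0,T),\tag{1}$$

$$\operatorname{tr}w(x):=\liminf_{(y,t)\to(x,0_+)}w(y,t)=g(x)\qquad (x\in X).\tag{2}$$

The classical candidates for a solution are the Lax–Oleinik function and the Hopf function,

$$u(x,t):=\inf_{y\in X}\Big[g(y)+tH^*\Big(\frac{x-y}{t}\Big)\Big],\qquad v(x,t):=(g^*+tH)^*(x).\tag{3}$$

Conjugates are taken in the duality between $X$ and $X^*$.

Penot and Volle [11] studied these formulas for data which may take the value $+\infty$. For closed convex $H$, they proved that $u$ satisfies (1) at the points where the infimum is attained, and everywhere if $g$ is convex [11, Theorem 3.3, Corollary 3.5]. Their uniqueness results [11, Corollaries 6.9 and 6.10] need much more: $X$ is reflexive, the solution is weakly lower semicontinuous, either $g$ or $w(\cdot,t)$ is convex, and $H\le b+c\|\cdot\|$. The last condition excludes every Hamiltonian with an infinite value. A later survey by the same authors is [12].

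In $\mathbb R^n$, semicontinuous initial data are treated by Alvarez, Barron and Ishii [1] and by Imbert [8]. Dal Maso and Frankowska [3] prove uniqueness results for nonnegative solutions with Lagrangians depending on $x$. It is also known that, for classical convex Hamiltonians, viscosity solutions need no restriction at infinity: see Strömberg [15] for $\mathbb R^n$, and Fathi [6] for Tonelli Hamiltonians on noncompact manifolds. These two results are the closest to ours. The uniqueness theorems of all these papers are finite dimensional and concern real-valued Hamiltonians, that is, superlinear Lagrangians. Our aim is to dispense with superlinearity, and to determine what then becomes of existence and uniqueness.

Except in Proposition 2.1, **$H$ is proper, convex and weak\* lower semicontinuous**. We put $Z:=X\times\mathbb R$ and write $z=(x,t)\in Z$ and $\xi=(p,q)\in Z^*$. We abbreviate "lower semicontinuous" to l.s.c.; unless otherwise stated, it refers to the norm topology. The Fréchet subdifferential $\partial f(z)$ is empty if $f(z)$ is infinite. Otherwise it consists of those $\xi$ for which
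$$f(z+h)\ge f(z)+\langle\xi,h\rangle-o(\|h\|).$$
Let
$$C:=\{(p,q):q+H(p)\le0\},\qquad \Gamma:=\{(p,q):q+H(p)=0\}.$$
An l.s.c. function $w:S_T\to\mathbb R\cup\{+\infty\}$ is a *lower solution* if $\partial w(z)\subset C$ for all $z\in S_T$. It is a *solution* if $\partial w(z)\subset\Gamma$ for all $z\in S_T$. This is the notion of Barron and Jensen [2] and Frankowska [7]. The Hadamard subdifferential used in [11] contains $\partial$ and equals it in finite dimensions, so our uniqueness theorems apply to it as well.

We set $u=+\infty$ for $t\le0$ and denote by $\overline u$ the l.s.c. hull of $u$ on $Z$. The following condition turns out to be decisive.

> **(R)** The restriction of $H$ to $\operatorname{dom}H$ is norm continuous.

It holds if $\operatorname{dom}H$ is open, in particular if $H$ is finite. It is preserved when the indicator function of a weak\* closed convex set meeting $\operatorname{dom}H$ is added to $H$.

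**Theorem 1.1.**

(a) *If $X$ is finite dimensional, every solution $w$ of (1) coincides on $S_T$ with the function $\overline u$ associated with $g=\operatorname{tr}w$.*

(b) *The same is true if $X$ is an Asplund space and* (R) *holds. Neither of these two assumptions can be omitted.*

(c) *In any Banach space, if* (R) *holds, then $\overline u$ is a solution of (1) on every strip $S_T$ on which it does not take the value $-\infty$. If* (R) *fails, there is a Lipschitz function $g$ for which $u$ is Lipschitz on $S_\infty$ and satisfies (2), but is not a solution of (1) on any strip.*

The theorem is proved in Sections 3, 5 and 6. For convex initial data it gives a necessary and sufficient condition of solvability, with $v$ as the only solution (Corollary 6.6). In Section 2 we also remove the growth assumptions from the subsolution theorem for the Hopf formula in [11].

## 2. The Hopf formula

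In this section $g$ is proper and $\operatorname{dom}g^*\cap\operatorname{dom}H\ne\emptyset$. For $t\ge0$ the Hopf function is
$$v(x,t)=\sup\{\langle p,x\rangle-g^*(p)-tH(p):p\in\operatorname{dom}g^*\cap\operatorname{dom}H\},$$
and we set $v=+\infty$ for $t<0$.

In [11, Theorem 2.4] the next conclusion is obtained when, in addition, $g$ is bounded above on bounded sets and $H\ge b-a\|\cdot\|$. The argument of Šmulian's differentiability test (see [4]) makes both assumptions unnecessary.

**Proposition 2.1.** *Let $H$ be sequentially weak\* l.s.c., not necessarily convex. If $t>0$ and $\xi=(p,q)$ is a Hadamard supergradient of $v$ at $z=(x,t)$, then $q+H(p)=0$.*

*Proof.* The hypothesis implies that $v(z)$ is finite and that
$$\limsup_{s\to0_+}s^{-1}(v(z+sh)-v(z))\le\langle\xi,h\rangle\qquad(h\in Z).$$
Let $(p_n)$ be a maximizing sequence for $v(z)$, and let $\xi_n:=(p_n,-H(p_n))$. For small $s>0$ we have $v(z+sh)\ge v(z)+s\limsup_n\langle\xi_n,h\rangle$. Hence $\limsup_n\langle\xi_n,h\rangle\le\langle\xi,h\rangle$ for every $h$, so $\xi_n\to\xi$ weak\*. Lower semicontinuity gives $H(p)\le-q$ and $g^*(p)\le\langle\xi,z\rangle-v(z)$. Using $p$ in the supremum defining $v(z)$, we get $v(z)\ge v(z)-t(q+H(p))$. Thus $q+H(p)\ge0$ as well. □

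We return to the standing assumptions on $H$. Let $\iota_C$ be the indicator function of $C$. Then $v=\psi^*$, where
$$\psi(p,q):=g^*(p)+\iota_C(p,q)\tag{4}$$
is proper, convex and weak\* l.s.c. A subgradient of $v$ at $z$ maximizes $\langle\cdot,z\rangle-\psi$, and for $t>0$ a maximizer must lie in $\Gamma$. Thus $v$ is a solution of (1), as shown in [11, Corollary 2.3].

## 3. The Lax–Oleinik formula

Let $\ell$ be the support function of $C$ on $Z$. It is l.s.c. and sublinear, and
$$\ell(x,t)=tH^*(x/t)\ \ (t>0),\qquad \ell(x,0)=\sup_{p\in\operatorname{dom}H}\langle p,x\rangle,\qquad \ell(x,t)=+\infty\ \ (t<0).$$
Since $H=H^{**}$, we have $C=\{\xi\in Z^*:\xi\le\ell\}$. We fix a vector $h_0=(a,1)$ with $a\in\operatorname{dom}H^*$.

We use three standard facts about an l.s.c. function $f$, with values in $\mathbb R\cup\{+\infty\}$, on an open subset of an Asplund space. See [5] and [10, Chapters 2 and 3]; the third is also [11, Lemma 6.1]. In each, $f(z)$ is finite.

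**(F1)** If $f+\eta\|\cdot-z\|$ has a local minimum at $z$, then for every $\delta>0$ there are $z'$ and $\xi\in\partial f(z')$ with $\|z'-z\|<\delta$, $|f(z')-f(z)|<\delta$ and $\|\xi\|\le\eta+\delta$.

**(F2)** There are $z_n\to z$ with $f(z_n)\to f(z)$ and $\partial f(z_n)\ne\emptyset$.

**(F3)** If $[z,z+h]$ lies in the open set, there are $z_n$ converging to a point of this segment and $\xi_n\in\partial f(z_n)$ such that $f(z+h)-f(z)\le\liminf_n\langle\xi_n,h\rangle$.

For convex $f$, (F1) holds in any Banach space by the convex sum rule.

The next lemma replaces exactness of the infimal convolution. It is a known type of stability statement (see [9]), and we include the short proof.

**Lemma 3.1.** *Let $\varphi_i:U\to\mathbb R\cup\{+\infty\}$, $i\in I$, be l.s.c. functions on an open convex set $U\subset Z$, and let $\varphi$ be the l.s.c. hull of $\inf_i\varphi_i$. Suppose that $X$ is Asplund or that all the $\varphi_i$ are convex. If $\xi\in\partial\varphi(z)$, there are $i_n\in I$, $z_n\to z$ and $\xi_n\in\partial\varphi_{i_n}(z_n)$ such that $\varphi_{i_n}(z_n)\to\varphi(z)$ and $\|\xi_n-\xi\|\to0$.*

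*Proof.* We may assume $z=0$, $\varphi(0)=0$ and $\xi=0$. Given $\eta\in(0,1)$, choose $\rho\in(0,\eta)$ such that the closed ball $D$ with center $0$ and radius $\rho$ lies in $U$ and $\varphi\ge-\eta\rho$ on $D$. There are $i$ and $y$ with $\|y\|<\rho/2$ and $\varphi_i(y)<\eta\rho$.

Ekeland's principle gives $y'\in D$ with $\|y'-y\|\le\rho/2$ and $|\varphi_i(y')|\le\eta\rho$ which minimizes $\varphi_i+4\eta\|\cdot-y'\|$ on $D$. As $y'$ is interior to $D$, we may apply (F1) with $\delta=\eta$. Now let $\eta\to0$. □

**Lemma 3.2.** *If* (R) *holds, $\Gamma$ is norm closed. If* (R) *fails, there are $\bar p\in\operatorname{dom}H$, $\gamma>0$ and $p_n\to\bar p$ such that $H(p_n)=H(\bar p)+\gamma$ for all $n$.*

*Proof.* Let $p_n\to p$ and $H(p_n)\to r\in\mathbb R$. Then $p\in\operatorname{dom}H$ by lower semicontinuity, and (R) gives $H(p)=r$.

If (R) fails at $\bar p$, there are $\gamma>0$ and $p_n'\to\bar p$ with $H(\bar p)+\gamma\le H(p_n')<\infty$. A finite l.s.c. convex function on a segment is continuous. So $H$ takes the value $H(\bar p)+\gamma$ at some $p_n\in[\bar p,p_n']$. □

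**Theorem 3.3.** *Assertion* (c) *of Theorem 1.1 holds. More precisely, under* (R) *one has $\partial\overline u(x,t)\subset\Gamma$ for every $g$, every $x$ and every $t>0$.*

*Proof.* On $S_\infty$, the function $u$ is the infimum of the convex functions $g(y)+\ell(\cdot-(y,0))$, $y\in\operatorname{dom}g$. A subgradient of $\ell$ at $h$ maximizes $\langle\cdot,h\rangle$ on $C$, so it lies in $\Gamma$ if the time component of $h$ is positive. By Lemma 3.1, $\partial\overline u(x,t)$ is contained in the norm closure of $\Gamma$. Under (R), this closure is $\Gamma$.

Suppose that (R) fails. With the notation of Lemma 3.2, put
$$c_n:=\|p_n-\bar p\|^{1/2},\qquad g(x):=\inf_n\big(\langle p_n,x\rangle+c_n\big).$$
Then $g$ is Lipschitz. Interchanging the infima, we find
$$u(x,t)=\inf_n\big(\langle p_n,x\rangle+c_n-tH(p_n)\big)=g(x)-t(H(\bar p)+\gamma).$$
If $\|x\|\sup_nc_n\le1$, the numbers $\langle p_n-\bar p,x\rangle+c_n$ are nonnegative and tend to $0$, so $g(x)=\langle\bar p,x\rangle$. Thus $u$ is affine near each point $(0,t)$, $t>0$, and there $u_t+H(Du)=-\gamma$. □

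**Example 3.1.** On $\mathbb R^2$ let $H(p_1,p_2)=p_1^2/p_2$ for $p_2>0$, $H(0,0)=0$, and $H=+\infty$ elsewhere. This function is closed and convex. It violates (R), because $H(1/n,1/n^2)=1$.

**Example 3.2.** Theorem 3.3 is false for the Hadamard subdifferential in infinite dimensions. Let $X$ be the Hilbert space of square summable sequences, $H=\frac12\|\cdot\|^2$ and $g(x)=\inf_n(x_n+1/n)$. Then $u(x,t)=g(x)-t/2$. The function $g$ is Lipschitz, $g(0)=0$, and $g(sx)/s\to0$ as $s\to0_+$ for each $x$. So $u$ has the Hadamard derivative $(0,-1/2)\notin\Gamma$ at $(0,t)$.

## 4. Initial traces

Borrowing a term from weak KAM theory, we call a function $f$ on $X\times(-\infty,T)$ *dominated* if
$$f(z+h)\le f(z)+\ell(h)\tag{5}$$
whenever $h\in\operatorname{dom}\ell$ and both points lie in $X\times(-\infty,T)$. The l.s.c. hull of a dominated function is dominated. Every subgradient $\xi$ of a dominated function satisfies $\xi\le\ell$, and hence lies in $C$.

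Since $\ell$ is subadditive, $u$ and $\overline u$ are dominated. Also $u((x,0)+sh_0)\le g(x)+s\ell(h_0)$ for $s>0$, so
$$\operatorname{tr}\overline u=\overline u(\cdot,0)\le g.\tag{6}$$

The following lemma is essentially the argument of [11, Theorem 6.2].

**Lemma 4.1.** *Let $X$ be Asplund, let $w$ be a lower solution on $S_T$, and put $g:=\operatorname{tr}w$. Extend $w$ by $g$ for $t=0$ and by $+\infty$ for $t<0$. The extension is l.s.c., dominated, and nowhere equal to $-\infty$. Moreover $w\le\overline u$, with equality for $t\le0$.*

*Proof.* Lower semicontinuity follows from the definition of the trace. For $z\in S_T$, inequality (5) follows from (F3).

Let $z=(x,0)$, and choose $z_n\to z$ in $S_T$ with $w(z_n)\to g(x)$. If $h$ has positive time component, (5) passes to the limit from $z_n$ to $z$. Taking $h=sh_0$ shows that $g(x)>-\infty$. If $h$ has time component zero, apply the preceding case to $h+sh_0$ and let $s\to0_+$.

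Inequality (5) at the points $(y,0)$ gives $w\le u$, and hence $w\le\overline u$. Equality for $t\le0$ follows from (6). □

The inequality in (6) can be strict. In the two cases below one can decide whether the initial condition is attained.

**Proposition 4.2.** *Suppose that $H$ is bounded above on bounded sets, that $g$ is l.s.c., and that $\overline u>-\infty$ on $S_T$. Then $\overline u(\cdot,0)=g$.*

*Proof.* Suppose that $\overline u(x,0)<r<g(x)$. There are $(x_n,t_n)\to(x,0)$ with $t_n>0$, and $y_n\in X$, such that
$$g(y_n)+\ell(h_n)\le r,\qquad h_n:=(x_n-y_n,t_n).$$
Put $d_n:=\|x_n-y_n\|$. For each $R\ge0$,
$$\ell(h_n)\ge Rd_n-t_n\sup_{\|p\|\le R}H(p).$$
If a subsequence of $(d_n)$ tended to $0$, we would get $g(x)\le r$. So $d_n\ge d>0$ for large $n$, and therefore $\ell(h_n)/d_n\to\infty$.

Fix $s\in(0,T)$. Choose $\delta\in(0,d)$ such that $u$ is bounded below on the ball of radius $2\delta$ about $(x,0)+sh_0$. For large $n$ this ball contains $z_n:=(x_n,t_n)-(\delta/d_n)h_n+sh_0$. However,
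$$u(z_n)\le g(y_n)+(1-\delta/d_n)\ell(h_n)+s\ell(h_0)\le r+s\ell(h_0)-\delta\,\ell(h_n)/d_n\to-\infty,$$
a contradiction. □

The next statement is a form of [11, Proposition 5.1] and of the remark following it.

**Proposition 4.3.** *Let $g$ be proper and convex. If $\operatorname{dom}g^*\cap\operatorname{dom}H\neq\emptyset$, then $\overline u=v$ on $Z$, and in particular $\overline u(\cdot,0)=(g^*+\iota_{\operatorname{dom}H})^*$. Otherwise $\overline u$ takes the value $-\infty$ in every strip $S_T$.*

*Proof.* The function $u$ is convex, and
$$u^*(p,q)=g^*(p)+\sup_{t>0}t(q+H(p))=\psi(p,q),$$
with $\psi$ as in (4). In the first case $\psi$ is proper, so $\overline u=\psi^*=v$. In the second case the l.s.c. convex function $\overline u$ has no continuous affine minorant. It therefore equals $-\infty$ wherever it is less than $+\infty$, and such points occur in every strip. □

## 5. Uniqueness in Asplund spaces

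In [11], a solution is bounded from below by using only the inequality $q+H(p)\ge0$. That method does not extend to superlinear Hamiltonians.

**Example 5.1.** Let $X=\mathbb R$, $H(p)=p^2/2$ and $w(x,t)=\min(0,2/t-e^x)$. Every subgradient of $w$ satisfies $q+H(p)\ge0$, and $\operatorname{tr}w=0$. Yet $w$ takes negative values, while $u=v=0$.

We therefore use both halves of the equation together. Domination keeps a perturbed infimal convolution of $w$ away from $-\infty$, whatever the behavior of $w$ at infinity. The opposite inequality is then transferred to this convolution by Lemma 3.1.

**Theorem 5.1.** *Suppose that $X$ is Asplund and that* (R) *holds. If $w$ is a solution on $S_T$ and $g=\operatorname{tr}w$, then $w=\overline u$ on $S_T$.*

*Proof.* Extend $w$ as in Lemma 4.1, so that $w\le\overline u$. Suppose that $w(z_0)<\overline u(z_0)$ at some $z_0=(x_0,t_0)\in S_T$, and choose $\varepsilon>0$ with $w(z_0)+\varepsilon t_0<\overline u(z_0)$. For $h=(y,s)\in\operatorname{dom}\ell$, define an l.s.c. function on $X\times(-\infty,T)$ by
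$$\varphi_h(z):=w(z-h)+\ell(h)+\varepsilon(t-s).$$
Since $w(z-h)=+\infty$ for $t<s$, we have
$$\varphi_h(z)\ge w(z-h)+\ell(h)\ge w(z).\tag{7}$$

Let $\varphi$ be the l.s.c. hull of $\inf_h\varphi_h$. By (7) and the choice $h=0$, we have $w\le\varphi\le w+\varepsilon t$. Moreover $\varphi$ is dominated, because $\varphi_{h+h'}(z+h')\le\varphi_h(z)+\ell(h')$.

By (F2) and the lower semicontinuity of $\overline u$, there are $z$ and $\xi=(p,q)\in\partial\varphi(z)$ with $\varphi(z)<\overline u(z)$. Since $\varphi$ is dominated,
$$q+H(p)\le0.\tag{8}$$

Lemma 3.1 gives $h_n\in\operatorname{dom}\ell$, $z_n\to z$ and $\xi_n\to\xi$ such that
$$\varphi_{h_n}(z_n)\to\varphi(z),\qquad \xi_n-(0,\varepsilon)\in\partial w(z_n-h_n).$$
For large $n$,
$$w(z_n-h_n)+\ell(h_n)\le\varphi_{h_n}(z_n)<\overline u(z_n)\le\overline u(z_n-h_n)+\ell(h_n).$$
Thus $w<\overline u$ at $z_n-h_n$, and by Lemma 4.1 this point lies in $S_T$. Hence $\xi_n-(0,\varepsilon)\in\Gamma$. Since $\Gamma$ is closed, $q+H(p)=\varepsilon$, which contradicts (8). □

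The next two examples complete the proof of Theorem 1.1(b).

**Example 5.2.** If $X$ is not Asplund, it has an equivalent norm $|\cdot|$ which is nowhere Fréchet differentiable [4, Chapter I]. A continuous concave function is differentiable wherever it has a Fréchet subgradient. So the functions $-|x|+ct$, $c\in\mathbb R$, have no subgradients at all. For every $H$ they are solutions with the same trace.

**Example 5.3.** On the Hilbert space of square summable sequences, let
$$H(p):=\frac12\sum_n n^2p_n^2,\qquad \rho(x):=\frac12\sum_n\frac{(x_n-1)^2}{n^2}.$$
Then $H$ is closed, proper and convex. The function $\rho$ is smooth and strictly positive, and $\inf\rho=0$. The function $\rho(x)/t$ is a classical solution of (1), since $H(D\rho(x)/t)=\rho(x)/t^2$. For $\theta\ge0$ put
$$w_\theta(x,t):=\min\big(0,\rho(x)/t-\theta\big).$$
A subgradient of $w_\theta$ is the derivative of a smooth function attaining this minimum, so $w_\theta$ is a solution. It vanishes near every point $(x,0)$. We thus have a continuum of bounded continuous solutions with trace $0$.

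Call $g$ *attainable on $S_T$* if $\overline u>-\infty$ on $S_T$ and $\overline u(\cdot,0)=g$. Theorems 3.3 and 5.1 and Example 5.2 give the following characterization.

**Corollary 5.2.** *The following assertions are equivalent.*

(i) *For all $g$ and $T$, problem (1)–(2) has $\overline u$ as its only solution if $g$ is attainable on $S_T$, and has no solution otherwise.*

(ii) *$X$ is Asplund and* (R) *holds.*

Combining this with Proposition 4.2, we obtain an explicit criterion.

**Corollary 5.3.** *Let $X$ be Asplund, let $H$ be bounded above on bounded sets, and let $g$ be l.s.c. Then (1)–(2) has a solution if and only if $u$ is locally bounded below on $S_T$. In that case $\overline u$ is the only solution.*

## 6. Uniqueness in finite dimensions

Without (R), the last step in the proof of Theorem 5.1 fails. The points $z_n-h_n$ may go to infinity while the subgradients of $w$ at these points converge to a point outside $\Gamma$. We deal with this by adding points at infinity to the epigraph of $w$. The terminal sets below are analogues, for a cone, of the Busemann points of a normed space. Their description by chains of subspaces parallels Walsh's description of Busemann points by iterated exposed faces [16].

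Until the end of Proposition 6.4, $Y$ is a Euclidean space and $K\subset Y$ is a closed convex cone, with polar $K^\circ:=\{\nu:\langle\nu,\cdot\rangle\le0\text{ on }K\}$. The set $E\subset Y$ is nonempty and closed, and $E+K\subset E$. Open balls are denoted by $B(x,r)$. A *normal* to a closed set $A$ at $x\in A$ is a vector $\nu$ such that $\langle\nu,y-x\rangle\le o(|y-x|)$ for $y\in A$.

Sets converge in the sense of Painlevé–Kuratowski. We use the following facts from [14, Chapter 4 and 6.18].

- The closed subsets of $Y$, including $\emptyset$, form a compact metrizable space. Convergence in it amounts to pointwise convergence of the distance functions.
- If $A_j\to A$, $k_j\to k$ and $A_j+\mathbb R_+k_j\subset A_j$, then $A+\mathbb R_+k\subset A$.
- If $A_j\to A$ and $\nu$ is normal to $A$ at $x$, then along a subsequence there are normals $\nu_j\to\nu$ to $A_j$ at points $x_j\to x$.

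An open set $O$ is a *past set* if $O-K\subset O$. Finite intersections of past sets are past sets, and so are the sets $B(x,r)-K$. A translate $e+K$ meets a past set $O$ if and only if $e\in O$.

For a subspace $N\subset Y$, let $\pi_N$ be the orthogonal projection onto $N^\perp$, and put
$$K_N:=\operatorname{cl}(K+N),\qquad \Sigma_N:=\{k\in K_N\cap N^\perp:|k|=1\},\qquad E_N:=\{x:x+N\subset E\}.$$
The set $E_N$ is closed, and $E_N+K_N\subset E_N$. If $N_j\to N$, every element of $K_N$ is a limit of elements of $K_{N_j}$. By projecting and normalizing, we see that every element of $\Sigma_N$ is a limit of elements of $\Sigma_{N_j}$.

We call $N$ *admissible* if there is a chain
$$\{0\}=V_0\subset\dots\subset V_m=N,\qquad V_{i+1}=V_i+\mathbb Rd_i,\quad d_i\in K_{V_i}.\tag{9}$$

**Lemma 6.1.** *If $N$ is admissible, there are $n_j\in N$ such that $n_j+K\to K_N$. For such a sequence, $E-n_j\to E_N$.*

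*Proof.* The sets $K_{V_i}-sd_i$ increase with $s$ and converge to $K_{V_{i+1}}$ as $s\to\infty$. By induction, each $K_{V_i}$ lies in the closure of the family $\{n+K:n\in N\}$. This proves the first assertion.

Clearly $E_N\subset E-n_j$. Conversely, suppose that $e_j-n_j\to y$ along a subsequence, with $e_j\in E$. Any $n\in N$ is a limit of points $n_j+\kappa_j$ with $\kappa_j\in K$. Then $y+n=\lim(e_j+\kappa_j)\in E$, so $y\in E_N$. □

Let $\mathcal G$ be the family of nonempty limits of sets $e_j+K$ with $e_j\in E$. Its members are closed convex subsets of $E$, stable under addition of $K$, and $\mathcal G\cup\{\emptyset\}$ is compact. By Lemma 6.1,
$$x+K_N\in\mathcal G\qquad\text{if $N$ is admissible and }x\in E_N.\tag{10}$$

A set $G$ is *terminal* if it has the form (10) and is maximal in $\mathcal G$ for inclusion. Let $N(G)$ denote its lineality space $K_N\cap(-K_N)$. Adjoining vectors of $N(G)$ to $N$ preserves admissibility and does not change $K_N$. So $N(G)$ is admissible, $G=x+K_{N(G)}$, and $G\subset E_{N(G)}$.

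**Lemma 6.2.** *Every past set which meets $E$ meets a terminal set.*

*Proof.* Let $(b_l)$ be dense in $Y$, and put
$$\Phi(A):=\sum_l2^{-l}\min(1,\operatorname{dist}(b_l,A)).$$
On closed sets, $\Phi$ is continuous and strictly decreasing for inclusion.

Let $O_0$ be the given past set. Given a past set $O_{i-1}$ meeting $E$, choose $y_i\in E\cap O_{i-1}$ with
$$\Phi(y_i+K)\le\inf\{\Phi(e+K):e\in E\cap O_{i-1}\}+1/i.$$
Choose $\delta_i\in(0,1/i)$ with $\operatorname{cl}B(y_i,\delta_i)\subset O_{i-1}$, and set $O_i:=B(y_i,\delta_i)-K\subset O_{i-1}$. For $j>i$ we have $y_j\in O_i$, so
$$\operatorname{dist}(y_i,y_j+K)<\delta_i.\tag{11}$$
Let $G$ be the limit of a subsequence of $(y_j+K)$. By (11), $\operatorname{dist}(y_i,G)\le\delta_i$ for all $i$. Thus $G\in\mathcal G$, and $G$ meets every $O_i$.

Suppose that $G\subset G'=\lim(e_j+K)$, with $e_j\in E$. For each $i$, the set $G'$ meets $O_{i-1}$, so $e_j\in O_{i-1}$ for large $j$. Hence $\Phi(G')\ge\Phi(y_i+K)-1/i$. In the limit $\Phi(G')\ge\Phi(G)$, so $G'=G$. Thus $G$ is maximal.

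Let $N$ be an admissible subspace of largest dimension such that $G+N=G$. Then $G+K_N=G$ and $\operatorname{dist}(\pi_Ny_j,G)\le\delta_j$. Suppose that $|\pi_Ny_j|\to\infty$ along a subsequence, and let $d$ be a cluster point of the corresponding vectors $-\pi_Ny_j/|\pi_Ny_j|$. By (11) with $i=1$, we have $d\in\Sigma_N$. Since $G$ is closed and convex, $-d$ is a recession direction of $G$. So the larger admissible subspace $N+\mathbb Rd$ leaves $G$ invariant, a contradiction.

We may therefore assume that $\pi_Ny_j\to x$ along the subsequence defining $G$. Then $x\in G$, so $x+K_N\subset G$. The reverse inclusion follows from $y_j+K\subset\pi_Ny_j+K_N$. □

For a past set $O$, define
$$\mathcal N(O):=\{N(G):G\text{ terminal},\ G\cap O\ne\emptyset\},$$
$$\mathcal P(O):=\operatorname{cl}\{(N,k):N\in\mathcal N(O),\ k\in\Sigma_N\}.$$
By the approximation property of $\Sigma_N$ noted above, $\mathcal P(O)$ contains every pair $(N,k)$ with $N\in\operatorname{cl}\mathcal N(O)$ and $k\in\Sigma_N$.

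**Lemma 6.3.** *Every past set $\Omega$ meeting $E$ contains a past set $O$ meeting $E$ such that:*

(a) *all members of $\mathcal N(O)$ have the same dimension;*

(b) *for some $\alpha\in Y$, one has $\langle\alpha,k\rangle\ge1$ for all $(N,k)\in\mathcal P(O)$;*

(c) *there are no $x\in O$ and $(N,k)\in\mathcal P(O)$ with $x+N+\mathbb Rk\subset E$.*

*Proof.* Among the terminal sets meeting $\Omega$, choose $G_*=x_*+K_{N_*}$ for which $N_*=N(G_*)$ has the least dimension $m$. Let $(c_l)$ be a dense sequence in $G_*$, and put
$$O_i:=\Omega\cap\bigcap_{l\le i}\big(B(c_l,1/i)-K\big),\qquad \mathcal G_i:=\{G\in\mathcal G:\operatorname{dist}(c_l,G)\le1/i\text{ for }l\le i\}.$$
If $e_j+K\to G_*$ with $e_j\in E$, then $e_j\in O_i$ for large $j$. So $O_i$ meets $E$. The family $\mathcal G_i$ is compact and contains every member of $\mathcal G$ which meets $O_i$. If $G_i\in\mathcal G_i$, every cluster point of $(G_i)$ contains $G_*$. By maximality,
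$$G_i\in\mathcal G_i\quad\Longrightarrow\quad G_i\to G_*.\tag{12}$$
This also holds when $i$ runs through a subsequence. We show that $O=O_i$ has the required properties for large $i$.

Let $N_i\in\mathcal N(O_i)$. By (12), every cluster point of $(N_i)$ is contained in $N_*$. Since $\dim N_i\ge m$, all members of $\mathcal N(O_i)$ have dimension $m$ for large $i$. This is (a).

Let $(N_i,k_i)\in\mathcal P(O_i)$ for infinitely many $i$. By compactness, some $G_i\in\mathcal G_i$ is stable under addition of $N_i+\mathbb R_+k_i$. By (12), $N_i\to N_*$ and every cluster point of $(k_i)$ lies in $\Sigma_{N_*}$. The cone $K_{N_*}\cap N_*^\perp$ contains no line, so there is $\alpha$ with $\langle\alpha,\cdot\rangle\ge2$ on $\Sigma_{N_*}$. Hence (b) holds for large $i$.

Suppose that (c) fails for infinitely many $i$, with data $x_i,N_i,k_i$. We may assume that $k_i\to k\in\Sigma_{N_*}$. Since $x_i\in E\cap O_i$, (12) gives $x_i+K\to G_*$. So $x_i+\kappa_i\to x_*$ for some $\kappa_i\in K$. Passing to the limit in $x_i+\kappa_i+N_i+\mathbb Rk_i\subset E$, we get $x_*+N'\subset E$, where $N':=N_*+\mathbb Rk$. This subspace is admissible, so $x_*+K_{N'}\in\mathcal G$ by (10). This set strictly contains $G_*$, because $-k\notin K_{N_*}$. That contradicts the maximality of $G_*$. □

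Now let $\tau\in Y$ be such that $\langle\tau,\cdot\rangle$ is bounded below on $E$. We call a vector $\nu\in K^\circ$ *tight* if $\nu+\varepsilon\tau\notin K^\circ$ for every $\varepsilon>0$.

**Proposition 6.4.** *Let $\Omega$ be a past set with the following property: for every normal $\nu$ to $E$ at a point $e\in E\cap\Omega$, there are tight normals $\nu_j\to\nu$ to $E$ at points $e_j$ with $\operatorname{dist}(e,e_j+K)\to0$. Then $E\cap\Omega=\emptyset$.*

*Proof.* Suppose not. Take $O$ and $\alpha$ as in Lemma 6.3, and write $\mathcal N:=\mathcal N(O)$ and $\mathcal P:=\mathcal P(O)$.

*Step 1. If $\nu$ is normal to $E$ at $e\in E\cap O$, there are $N_j\in\mathcal N$, $y_j\in E_{N_j}$ and $k_j\in\Sigma_{N_j}$ with $y_j\to e$ and $\langle\nu,k_j\rangle\to0$.*

First let $\nu$ be tight. By Lemma 6.2, some terminal set $G_j$ meets $O\cap(B(e,1/j)-K)$. It contains a point $y_j\in B(e,1/j)$. Put $N_j:=N(G_j)$, and assume after extraction that $N_j\to N$. Then $e+K_N\subset E$. It follows that $\tau\perp N$ and that $\nu\in(K_N)^\circ$; in particular $\nu\perp N$.

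If $\langle\nu,\cdot\rangle$ were negative at every point of the compact set $\Sigma_N$, the same would hold for $\nu+\varepsilon\tau$ with small $\varepsilon>0$. This would give $\nu+\varepsilon\tau\in(K_N)^\circ\subset K^\circ$. So $\langle\nu,k\rangle=0$ for some $k\in\Sigma_N$, and we choose $k_j\in\Sigma_{N_j}$ converging to $k$.

For general $\nu$, the hypothesis provides a tight normal $\nu'$ at a point $e'$, and $\kappa\in K$, with $(e'+\kappa,\nu')$ as close to $(e,\nu)$ as we wish. In particular we may take $e'+\kappa\in O$, so that $e'\in O$. Apply the first case to $(e',\nu')$ and add $\kappa$ to the resulting points. A diagonal choice finishes the step.

*Step 2. If $N\in\mathcal N$ and $\nu$ is normal to $E_N$ at $x\in E_N\cap O$, there are $N_j\in\mathcal N$, $x_j\in E_{N_j}$ and $k_j\in\Sigma_{N_j}$ with*
$$N_j\to N,\qquad x_j\to x,\qquad\langle\nu,k_j\rangle\to0.$$

Take $n_j$ as in Lemma 6.1, and $\kappa_j\in K$ with $n_j+\kappa_j\to0$. Since $E-n_j\to E_N$, after extraction there are normals $\nu_j\to\nu$ to $E$ at points $e_j$ with $e_j-n_j\to x$. Then $e_j+\kappa_j\to x$, so $e_j\in O$ for large $j$. Step 1 gives $N_j\in\mathcal N$, $y_j\in E_{N_j}$ and $k_j\in\Sigma_{N_j}$ with
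$$|y_j-e_j|\le1/j,\qquad|\langle\nu_j,k_j\rangle|\le1/j.$$
The points $x_j:=y_j+\kappa_j\in E_{N_j}$ converge to $x$. We may assume that $N_j\to N'$, and it remains to prove that $N'=N$.

From $y_j-n_j+N_j\subset E-n_j$ we obtain $x+N'\subset E_N$, that is,
$$x+N'+N\subset E.$$
Suppose that $N\not\subset N'$. In a chain (9) for $N$, let $d_i$ be the first vector outside $N'$. Then $V_i\subset N'$, so $d_i\in K_{N'}$. The vector $k:=\pi_{N'}d_i/|\pi_{N'}d_i|$ belongs to $\Sigma_{N'}$. Hence $(N',k)\in\mathcal P$ and $x+N'+\mathbb Rk\subset E$, contrary to Lemma 6.3(c). Thus $N\subset N'$, and equality follows from Lemma 6.3(a).

*Step 3. A minimization problem.*

Fix $b\in E\cap O$ and $r>0$ with $\operatorname{cl}B(b,2r)\subset O$. Call a triple $(N,x,\kappa)$ *feasible* if
$$N\in\mathcal N,\qquad x\in E_N,\qquad\kappa\in K_N,\qquad|x+\kappa-b|\le2r.$$

We claim that $\pi_Nx$ is bounded on the set of feasible triples. Otherwise there are feasible triples $(N_j,x_j,\kappa_j)$ with $s_j:=|\pi_{N_j}\kappa_j|\to\infty$. Put $k_j:=\pi_{N_j}\kappa_j/s_j$. After extraction, $x_j+\kappa_j\to y\in O$ and $(N_j,k_j)\to(N,k)\in\mathcal P$. For every real $s\le s_j$,
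$$x_j+\kappa_j-sk_j\in x_j+K_{N_j}\subset E_{N_j}.$$
In the limit $y+N+\mathbb Rk\subset E$, contrary to Lemma 6.3(c). This proves the claim.

Let $M$ bound $|\langle\alpha,\pi_Nx\rangle|$ on feasible triples, and choose $\varepsilon\in(0,r)$ with $4\varepsilon M+\varepsilon^2\le r^2$. Let $\mu$ be the infimum, over feasible triples, of
$$J(N,x,\kappa):=\tfrac12|x+\kappa-b|^2+\varepsilon\langle\alpha,\pi_Nx\rangle.$$
Step 1 with $e=b$ and $\nu=0$ gives feasible triples with $x+\kappa$ arbitrarily close to $b$. Hence $|\mu|\le\varepsilon M$.

Choose a feasible triple with
$$J(N,x,\kappa)<\mu+\varepsilon^2/2.\tag{13}$$
Feasibility and the value of $J$ are unchanged when $(x,\kappa)$ is replaced by $(x+n,\kappa-n)$ with $n\in N$. For this fixed $N$, the feasible pairs with $x\in N^\perp$ form a compact set. So we may assume that $(x,\kappa)$ minimizes $J(N,\cdot,\cdot)$. Since $O$ is an open past set, $x\in O-K_N\subset O+N$. So we may also assume that $x\in O$.

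Put $y:=x+\kappa$. By (13), $|y-b|^2<4\varepsilon M+\varepsilon^2\le r^2$. Thus $x$ is a local minimizer on $E_N$ of the smooth function $J(N,\cdot,\kappa)$, and
$$\nu:=b-y-\varepsilon\pi_N\alpha$$
is normal to $E_N$ at $x$.

Take $N_j,x_j,k_j$ from Step 2, and assume that $k_j\to k$. Then $(N,k)\in\mathcal P$, $k\perp N$ and $\langle\nu,k\rangle=0$. By Lemma 6.3(b),
$$\langle y-b,k\rangle=-\varepsilon\langle\alpha,k\rangle\le-\varepsilon.$$
Choose $\kappa_j\in K_{N_j}$ with $\kappa_j\to\kappa$. The triples $(N_j,x_j,\kappa_j+\varepsilon k_j)$ are feasible for large $j$, and their values converge to
$$J(N,x,\kappa)+\varepsilon\langle y-b,k\rangle+\varepsilon^2/2\le J(N,x,\kappa)-\varepsilon^2/2<\mu.$$
This contradicts the definition of $\mu$. □

We now return to equation (1) and prove Theorem 1.1(a).

**Theorem 6.5.** *Let $X$ be finite dimensional and let $H$ be any closed proper convex function. If $w$ is a solution on $S_T$ and $g=\operatorname{tr}w$, then $w=\overline u$ on $S_T$.*

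*Proof.* Extend $w$ as in Lemma 4.1, so that $w\le\overline u$, and fix $T'\in(0,T)$. Give $Y:=X\times\mathbb R\times\mathbb R$ a product Euclidean structure, and set
$$K:=\operatorname{epi}\ell,\qquad \tau:=(0,1,0),\qquad E:=\operatorname{epi}w\cup\{(x,t,r):t\ge T'\},$$
$$\Omega:=\{(x,t,r):t<T',\ r<\overline u(x,t)\}.$$
The set $E$ is closed, and $t\ge0$ on $E$. We have $E+K\subset E$ because $w$ is dominated. The set $\Omega$ is a past set because $\overline u$ is l.s.c. and dominated. Since $(\xi,-1)\in K^\circ$ if and only if $\xi\in C$, the vector $\lambda(\xi,-1)$ is tight whenever $\lambda>0$ and $\xi\in\Gamma$.

Let $\nu$ be normal to $E$ at $(z,r)\in E\cap\Omega$. Then $\nu$ is also normal to $\operatorname{epi}w$ at $(z,w(z))\in\Omega$. By Rockafellar's approximation theorem for normals to an epigraph ([13], [14, Theorem 8.9]), there are $\lambda_j>0$, $z_j$ and $\xi_j\in\partial w(z_j)$ such that
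$$e_j:=(z_j,w(z_j))\to(z,w(z)),\qquad\lambda_j(\xi_j,-1)\to\nu.$$
For large $j$ we have $e_j\in\Omega$. Then $z_j\in S_T$ by Lemma 4.1, and so $\xi_j\in\Gamma$. Thus $\lambda_j(\xi_j,-1)$ is a tight normal to $E$ at $e_j$. Also $\operatorname{dist}((z,r),e_j+K)\to0$, because $K$ contains $(0,0,1)$.

Proposition 6.4 gives $E\cap\Omega=\emptyset$. This says that $w\ge\overline u$ for $t<T'$, and $T'<T$ was arbitrary. □

In particular, when $X$ is finite dimensional and (R) fails, problem (1)–(2) has no solution at all for the Lipschitz datum constructed in Theorem 3.3.

**Remark.** Theorems 5.1 and 6.5 also apply to continuous viscosity solutions. By this we mean continuous real functions on $S_T$ whose Fréchet subgradients satisfy $q+H(p)\ge0$ and whose Fréchet supergradients lie in $C$. Indeed, (F3) applied to $-w$ on the segment from $z+h$ to $z$ gives (5) in $S_T$. The subgradients of $w$ therefore lie in $C$, and hence in $\Gamma$.

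For convex data we obtain the following result. Compared with [11, Corollaries 6.9 and 6.10], it requires no reflexivity, no growth or finiteness of $H$, and no convexity or weak lower semicontinuity of the competing solutions.

**Corollary 6.6.** *Suppose that $X$ is finite dimensional, or that $X$ is Asplund and* (R) *holds. Let $g$ be proper and convex. Then (1)–(2) has a solution if and only if*
$$g=(g^*+\iota_{\operatorname{dom}H})^*,$$
*that is, if and only if $g$ is a supremum of affine functions with slopes in $\operatorname{dom}H$. In that case the Hopf function $v$ is the only solution.*

*Proof.* By Theorems 5.1 and 6.5, a solution must equal $\overline u$. Since it does not take the value $-\infty$, Proposition 4.3 shows that it equals $v$ and that its trace is $(g^*+\iota_{\operatorname{dom}H})^*$.

Conversely, the stated identity forces $\operatorname{dom}g^*\cap\operatorname{dom}H\ne\emptyset$. Then $v$ solves (1) by Section 2, and it satisfies (2) by (6) and Proposition 4.3. □

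## References

[1] O. Alvarez, E.N. Barron and H. Ishii, Hopf–Lax formulas for semicontinuous data, *Indiana Univ. Math. J.* 48 (1999), 993–1035.

[2] E.N. Barron and R. Jensen, Semicontinuous viscosity solutions for Hamilton–Jacobi equations with convex Hamiltonians, *Comm. Partial Differential Equations* 15 (1990), 1713–1742.

[3] G. Dal Maso and H. Frankowska, Uniqueness of solutions to Hamilton–Jacobi equations arising in the calculus of variations, arXiv:math/0006015 (2000).

[4] R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[5] M. Fabian, Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss, *Acta Univ. Carolin. Math. Phys.* 30 (1989), 51–56.

[6] A. Fathi, Viscosity solutions of the Hamilton–Jacobi equation on a noncompact manifold, in *Hamiltonian Systems: Dynamics, Analysis, Applications*, MSRI Publications 72, Cambridge University Press, 2024.

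[7] H. Frankowska, Lower semicontinuous solutions of Hamilton–Jacobi–Bellman equations, *SIAM J. Control Optim.* 31 (1993), 257–272.

[8] C. Imbert, Convex analysis techniques for Hopf–Lax formulae in Hamilton–Jacobi equations, *J. Nonlinear Convex Anal.* 2 (2001), 333–343.

[9] Yu.S. Ledyaev and J.S. Treiman, Sub- and supergradients of envelopes, semicontinuous closures, and limits of sequences of functions, *Russian Math. Surveys* 67 (2012), 345–373.

[10] B.S. Mordukhovich, *Variational Analysis and Generalized Differentiation I*, Springer, Berlin, 2006.

[11] J.-P. Penot and M. Volle, Explicit solutions to Hamilton–Jacobi equations under mild continuity and convexity assumptions, *J. Nonlinear Convex Anal.* 1 (2000), 177–199.

[12] J.-P. Penot and M. Volle, Duality methods for the study of Hamilton–Jacobi equations, *ESAIM Proc.* 17 (2007), 96–142.

[13] R.T. Rockafellar, Proximal subgradients, marginal values, and augmented Lagrangians in nonconvex optimization, *Math. Oper. Res.* 6 (1981), 424–436.

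[14] R.T. Rockafellar and R.J-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[15] T. Strömberg, The Hopf–Lax formula gives the unique viscosity solution, *Differential Integral Equations* 15 (2002), 47–52.

[16] C. Walsh, The horofunction boundary of finite-dimensional normed spaces, *Math. Proc. Cambridge Philos. Soc.* 142 (2007), 497–507.
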